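\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]
\newcommand{\der}{{\rm{d}}}

\title{\LARGE \bf
A Short Proof of a Lag Consensus Criterion for Second-order
Multi-agent Cyber-physical Systems with Noisy Digital Twins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the mean-square lag consensus
theorem of Zhang, Lizzio, Ma and Nagahara. The theorem concerns
second-order agents on a fixed digraph, with globally Lipschitz dynamics,
positive coupling gains, and a noisy pinning controller that fails
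intermittently. We replace the network Lyapunov matrix by one $2\times2$
matrix shared by all agents. Expanding a square then handles the active
periods, and a single test vector handles the failures. Under the two
original conditions, on the noise level and on the length of the failures,
the argument gives mean-square exponential convergence at an explicit rate.
It also shows that the second condition can be relaxed.
\end{abstract}

\section{Introduction}
In a multi-agent cyber-physical system (CPS), a physical twin (PT) often
knows its neighbors only through their digital twins (DT). The information
that it acts on is therefore noisy, and its control input may be lost from
time to time. A basic question is how much noise and how much downtime a
coordination protocol can tolerate.

Lag consensus asks the followers to reproduce the motion of a leader after a
prescribed delay. It has been studied for second-order nonlinear agents
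\cite{WangMa} and under pinning control \cite{WangPin}; see \cite{Song} for
pinning without a lag. Related work treats intermittent communication
\cite{Wen}, aperiodically intermittent pinning \cite{LiuChen}, and
intermittent control with noise \cite{MuWu}. Recently, Zhang, Lizzio, Ma and
Nagahara \cite[Theorem~1]{ZLMN} gave two eigenvalue conditions for
mean-square lag consensus under noisy PT-DT interaction and input failures.
Their argument is the only earlier proof of this criterion that we know of.
It builds the pinned Laplacian into a block Lyapunov matrix, evaluates a
separate block product for each control mode, and iterates the resulting
bounds over the control cycles. Two of its steps are not valid as written
(Remark~\ref{rem:comparison}).

In this paper, we show that the network can be taken out of the Lyapunov
function, apart from one scalar. Our contributions are as follows: (i) we
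prove the criterion, with its original constants, from one drift formula
that serves both modes; (ii) we bound the growth during failures by testing
the matrix of the criterion on one vector, which also avoids the invalid
estimate in \cite{ZLMN}; (iii) with no further work, we obtain an explicit
decay bound and remove the largest eigenvalue of the symmetrized pinned
Laplacian from the criterion.

The general tools are not new. Lyapunov matrices with scalar blocks were
used for linear leader-following systems on undirected switching graphs by
Hong, Hu and Gao \cite{HHG} and by Hong, Chen and Bushnell \cite{HCB}. These
are the closest precedents for our method. Matching the feedback signal to
the gradient of a single-agent quadratic form is familiar from Riccati-based
consensus design \cite{Lewis}. Weighing the time spent in stable modes
against that spent in unstable ones is standard for switched systems
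\cite{Zhai,HHG}. Our $2\times2$ matrix itself occurs in \cite{ZLMN}, but only
as a lower bound for the Lyapunov matrix. What we add is that this lower
bound is already a Lyapunov matrix, with rates at least as good in both
modes.

Section~\ref{sec:prelim} fixes the network model, and Section~\ref{sec:model}
describes the failures and the protocol. The criterion is stated in
Section~\ref{sec:main} and evaluated on an example in
Section~\ref{sec:example}. Section~\ref{sec:conclusion} concludes, and the
Appendix contains the complete proof.

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{E}$ for expectation,
$I_N$ and $0_N$ for the identity and zero matrices, and $\mathbf{1}_N$ for
the all-ones vector. We put $M^s=(M+M^\top)/2$. The extreme eigenvalues of a
symmetric matrix $M$ are $\lambda_{\min}(M)$ and $\lambda_{\max}(M)$, matrix
inequalities refer to quadratic forms, and $\star$ marks a block determined
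by symmetry. A matrix $M$ applied to a stack of vectors in $\mathbb{R}^n$
stands for the Kronecker product $M\otimes I_n$, which has the same
eigenvalues.

\section{Preliminaries and Lag Consensus}\label{sec:prelim}
\subsection{Graph Theory}
The $N$ followers communicate over a fixed digraph with weights
$a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ listens to agent $j$.
The Laplacian $L=(l_{ij})$ has off-diagonal entries $-a_{ij}$ and satisfies
$L\mathbf{1}_N=0$. Agent $i$ listens to the leader with gain $\kappa_i\ge0$.
We set
\begin{align*}
K=\mathrm{diag}\{\kappa_1,\ldots,\kappa_N\},\qquad \tilde L=L+K.
\end{align*}

\subsection{Second-order Multi-Agent Networks}
The positions and velocities $x_i,v_i\in\mathbb{R}^n$ of the followers obey
\begin{align}\label{eq:followers}
\begin{cases}
\dot x_i=v_i,\\
\dot v_i=f(x_i,v_i)-\sum_{j=1}^N l_{ij}(c_1x_j+c_2v_j)+u_i,
\end{cases}
\end{align}
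with coupling gains $c_1,c_2>0$ and inputs $u_i$. The leader obeys
\begin{align}\label{eq:leader}
\dot x_0=v_0,\qquad \dot v_0=f(x_0,v_0).
\end{align}

\begin{assumption}[Lipschitz Condition]\label{as:lip}
For some $\rho_1,\rho_2\ge0$ and all $x,x',v,v'\in\mathbb{R}^n$,
\begin{align*}
\|f(x,v)-f(x',v')\|\le\rho_1\|x-x'\|+\rho_2\|v-v'\|.
\end{align*}
\end{assumption}

\subsection{Lag Errors}
Fix a lag $\tau\ge0$ and define\footnote{As the error equation of
\cite{ZLMN} requires, the leader solves \eqref{eq:leader} on
$[-\tau,\infty)$. If its history on $[-\tau,0]$ is merely continuous, apply
the results from the first switching time $t_k\ge\tau$ onward.}
\begin{align*}
\tilde x_i(t)&=x_i(t)-x_0(t-\tau),\\
\tilde v_i(t)&=v_i(t)-v_0(t-\tau).
\end{align*}
We stack these errors into $\tilde x,\tilde v\in\mathbb{R}^{Nn}$ and write
$\xi=(\tilde x^\top,\tilde v^\top)^\top$.

\section{Lag Consensus under Random Noise and Input Failures}
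\label{sec:model}
This section recalls the closed loop for which \cite[Theorem~1]{ZLMN} is
stated.

\subsection{PT-DT Interaction: Noise and Input Failures}
Perception errors are driven by a standard scalar Wiener process $W$, with
intensities $\beta_1,\beta_2\in\mathbb{R}$ and link gains $\sigma_{ij}\ge0$
that are positive exactly when $a_{ij}>0$. The noise matrix $D=(d_{ij})$ has
off-diagonal entries $-\sigma_{ij}$ and satisfies $D\mathbf{1}_N=0$.

Time is divided into cycles by given instants $0=t_0<t_1<\cdots$. The
controller is active on $[t_k,s_k]$ and fails on $(s_k,t_{k+1})$. We put
$\chi(t)=1$ in the first case and $\chi(t)=0$ in the second.

\begin{assumption}[Input Failures]\label{as:fail}
There are constants $0<\theta<\delta<\infty$ such that $s_k-t_k\ge\theta$
and $t_{k+1}-t_k\le\delta$ for every $k$.
\end{assumption}

\subsection{Problem Definition}
Initial states are deterministic or, more generally, square-integrable and
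independent of $W$.

\begin{definition}[Mean-square lag consensus]
The network \eqref{eq:followers}--\eqref{eq:leader} reaches mean-square lag
consensus if $\mathbb{E}\|\xi(t)\|^2\to0$ as $t\to\infty$ for every initial
state.
\end{definition}

By the Cauchy--Schwarz inequality, this implies the limits
$\mathbb{E}\|\tilde x_i(t)\|\to0$ and $\mathbb{E}\|\tilde v_i(t)\|\to0$
required in \cite[Definition~1]{ZLMN}.

\subsection{Lag Consensus Protocol}
The protocol of \cite{ZLMN}, read in the It\^o sense, is
\begin{align}\label{eq:protocol}
u_i\,\der t={}&-\chi\,\kappa_i(c_1\tilde x_i+c_2\tilde v_i)\,\der t\notag\\
&-\chi\sum_{j=1}^N d_{ij}(\beta_1x_j+\beta_2v_j)\,\der W.
\end{align}
The DT noise thus enters through the input. A failure suspends both the
pinning and the noise, while the coupling in \eqref{eq:followers} persists.

\section{Main Results: Stability Analysis}\label{sec:main}
\subsection{Stochastic Lag Error Dynamics}
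We write the error equation \cite[Eq.~(8)]{ZLMN} in terms of the two signals
\begin{align*}
y=c_1\tilde x+c_2\tilde v,\qquad g=D(\beta_1\tilde x+\beta_2\tilde v).
\end{align*}

\begin{proposition}[Lag Error Dynamics]\label{prop:error}
Under Assumption~\ref{as:lip} and the protocol \eqref{eq:protocol},
\begin{align}\label{eq:error}
\begin{cases}
\der\tilde x=\tilde v\,\der t,\\
\der\tilde v=\big(F-(L+\chi K)y\big)\der t-\chi g\,\der W,
\end{cases}
\end{align}
where $\|F\|\le\rho_1\|\tilde x\|+\rho_2\|\tilde v\|$.
\end{proposition}
\begin{proof}
Subtract \eqref{eq:leader} at time $t-\tau$ from \eqref{eq:followers} and use
$L\mathbf{1}_N=D\mathbf{1}_N=0$. This gives \eqref{eq:error} with
$F_i=f(x_i,v_i)-f(x_0(t-\tau),v_0(t-\tau))$. The bound follows from
Assumption~\ref{as:lip} and the triangle inequality in $\mathbb{R}^N$.
\end{proof}

The coefficients of \eqref{eq:error} are measurable in $t$, uniformly
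Lipschitz in $\xi$, and zero at $\xi=0$. Hence there is a unique continuous
strong solution for all $t\ge0$ \cite[Theorem~5.2.1]{Oksendal}.

\subsection{Lyapunov based Mean-Square Stability Analysis}
The criterion uses the following data from \cite{ZLMN}:
\begin{gather*}
\Delta_3=(c_1\rho_2+c_2\rho_1)/2,\\
\Delta_1=c_1\rho_1+\Delta_3,\qquad \Delta_2=c_2\rho_2+\Delta_3,\\
P=\begin{pmatrix}2c_1c_2\tilde L^s&c_1I_N\\ \star&c_2I_N\end{pmatrix},\quad
U=\begin{pmatrix}0_N&0_N\\ \beta_1D&\beta_2D\end{pmatrix},\\
P_1=\begin{pmatrix}2c_1c_2\lambda&c_1\\ c_1&c_2\end{pmatrix},\quad
P_2=\begin{pmatrix}2c_1c_2\bar\lambda&c_1\\ c_1&c_2\end{pmatrix},\\
R_1=\begin{pmatrix}c_1^2\tilde L^s-\Delta_1I_N&0_N\\
0_N&c_2^2\tilde L^s-(c_1+\Delta_2)I_N\end{pmatrix},\\
R_2=\begin{pmatrix}c_1\rho_1I_N-c_1^2L^s&mc_1c_2K+\Delta_3I_N\\
\star&(c_1+c_2\rho_2)I_N-c_2^2L^s\end{pmatrix}.
\end{gather*}
Here $\lambda=\lambda_{\min}(\tilde L^s)$ and
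$\bar\lambda=\lambda_{\max}(\tilde L^s)$. In \cite{ZLMN}, $P_1$ and $P_2$ are
tensored with $I_N$, which does not change their eigenvalues. The matrix
$R_2$ displayed in \cite[Eq.~(14)]{ZLMN} has $m=2$, whereas the formula for
it after \cite[Eq.~(22)]{ZLMN} gives $m=1$. We cover both readings.

\begin{theorem}\label{thm:main}
Let $c_1,c_2>0$, $\tau\ge0$ and $m\in\{1,2\}$, and let
Assumptions~\ref{as:lip} and~\ref{as:fail} hold. Suppose that
\begin{enumerate}
\item[(i)] $\gamma:=2\lambda_{\min}(R_1)-\lambda_{\max}(U^\top PU)\ge0$,
\item[(ii)] $\eta:=\big(\bar\mu_1\theta-\bar\mu_2(\delta-\theta)\big)/\delta>0$,
\end{enumerate}
where $\bar\mu_1=\gamma/\lambda_{\max}(P_2)$ and
$\bar\mu_2=2\lambda_{\max}(R_2)/\lambda_{\min}(P_1)$. Then $P_1>0$ and, under
the protocol \eqref{eq:protocol},
\begin{align}\label{eq:decay}
\mathbb{E}\|\xi(t)\|^2\le
\frac{\lambda_{\max}(P_1)}{\lambda_{\min}(P_1)}\,
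e^{-\eta t}\,\mathbb{E}\|\xi(0)\|^2,\quad t\ge0.
\end{align}
Thus \eqref{eq:error} is mean-square exponentially stable, and the network
reaches mean-square lag consensus. The statement remains true if $\bar\mu_1$
is replaced throughout by $\gamma/\lambda_{\max}(P_1)$, which is at least as
large.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{ZLMN}. The spanning tree
assumption made there is not needed separately. Positivity of the gains is
tacit in \cite{ZLMN}, where it is used in Eqs.~(16)--(17), and it cannot
simply be dropped. Indeed, for $N=n=1$, $f=0$, $\kappa_1=c_2=1$ and $c_1=-1$,
we have $\gamma=2$ and $\bar\mu_2<0<\bar\mu_1$, so (i) and (ii) hold. Yet the
error starting from $(1,0)$ satisfies $\tilde x(t)\ge1$ for all $t$.
\end{remark}

\begin{remark}\label{rem:comparison}
Our proof needs no block products for the two modes, no case distinction on
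whether the expected Lyapunov function vanishes, and no recursion over
cycles. It also avoids two faulty steps of \cite{ZLMN}. First,
\cite[Eq.~(22)]{ZLMN} uses
\begin{align*}
y^\top F\le c_1\rho_1\|\tilde x\|^2+2\Delta_3\tilde x^\top\tilde v
+c_2\rho_2\|\tilde v\|^2.
\end{align*}
Take $N=n=c_1=c_2=1$, $f(x,v)=|x|$, $(\rho_1,\rho_2)=(1,0)$ and a leader at
rest at the origin. At $(\tilde x,\tilde v)=(-1,2)$ this inequality reads
$1\le-1$. Second, the growth bound \cite[Eq.~(23)]{ZLMN} is integrated to a
decay bound in \cite[Eq.~(24)]{ZLMN}. The exponent
$\min\{\bar\mu_1,\bar\mu_2\}$ at the end of that proof comes from this change
of sign. It is not part of the theorem stated there, and we make no claim
about it.
\end{remark}

\section{Numerical Example}\label{sec:example}
The following calculation illustrates the last assertion of
Theorem~\ref{thm:main}.

\begin{example}[Coupled pendulums]
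Let $n=1$ and $f(x,v)=-\sin x$, so that $\rho_1=1$ and $\rho_2=0$. Take the
complete graph on $N\ge2$ followers with $a_{ij}=1$ and $\sigma_{ij}=1/N$,
and set $K=4I_N$ and $c_1=c_2=\beta_1=\beta_2=m=1$. Then $\lambda=4$,
$\bar\lambda=N+4$, $\lambda_{\min}(R_1)=5/2$ and
$\lambda_{\max}(U^\top PU)=2$, so $\gamma=3$. The eigenvalues of $P_1$ are
$(9\pm\sqrt{53})/2$, and $\lambda_{\max}(R_2)=11/2$, so
$\bar\mu_2\approx12.79$. Condition (ii) is the bound
\begin{align*}
1-\theta/\delta<\bar\mu_1/(\bar\mu_1+\bar\mu_2)
\end{align*}
on the failure ratio. With $\bar\mu_1=\gamma/\lambda_{\max}(P_2)$, the
threshold is about $0.22\%$ for $N=50$ and tends to zero as $N\to\infty$.
With $\gamma/\lambda_{\max}(P_1)$ in its place, the threshold is about
$2.8\%$ for every $N$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We derived the lag consensus criterion of \cite{ZLMN} from a quadratic form
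in the position and velocity errors of one agent, summed over the followers.
The same argument gave an explicit mean-square decay bound and a less
restrictive condition on the input failures. The conditions are sufficient,
and we do not claim that they are sharp.

\appendix
\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $a=\|\tilde x\|$ and $b=\|\tilde v\|$, and take
\begin{align*}
V=\tfrac12\xi^\top(P_1\otimes I_{Nn})\xi
 =c_1c_2\lambda a^2+c_1\tilde x^\top\tilde v+\tfrac12c_2b^2.
\end{align*}
Since $U\xi=(0,g^\top)^\top$, we have
$\xi^\top U^\top PU\xi=c_2\|g\|^2\ge0$. Condition (i) therefore forces
$R_1\ge0$, and the lower block of $R_1$ gives $c_2^2\lambda\ge c_1$. Hence
$\lambda>0$ and $\det P_1=c_1(2c_2^2\lambda-c_1)>0$. Thus $P_1>0$, and
\begin{align}\label{eq:equiv}
\lambda_{\min}(P_1)\|\xi\|^2\le2V\le\lambda_{\max}(P_1)\|\xi\|^2.
\end{align}
The gradient of $V$ in $\tilde v$ is $y$. So It\^o's formula along
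\eqref{eq:error} gives $\der V=\mathcal{L}V\der t-\chi y^\top g\,\der W$,
where
\begin{align}\label{eq:drift}
\mathcal{L}V={}&2c_1c_2\lambda\,\tilde x^\top\tilde v+c_1b^2+y^\top F\notag\\
&-y^\top(L+\chi K)y+\tfrac12\chi c_2\|g\|^2.
\end{align}
By Proposition~\ref{prop:error} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:force}
y^\top F&\le(c_1a+c_2b)(\rho_1a+\rho_2b)\notag\\
&=c_1\rho_1a^2+2\Delta_3ab+c_2\rho_2b^2.
\end{align}

\emph{Active periods ($\chi=1$).}
The bound
\begin{align*}
y^\top\tilde Ly\ge\lambda\|y\|^2
=\lambda\big(c_1^2a^2+2c_1c_2\tilde x^\top\tilde v+c_2^2b^2\big)
\end{align*}
cancels the first term of \eqref{eq:drift}. As $2ab\le a^2+b^2$, the right
side of \eqref{eq:force} is at most $\Delta_1a^2+\Delta_2b^2$. Therefore
\begin{align*}
\mathcal{L}V\le{}&-(c_1^2\lambda-\Delta_1)a^2
-(c_2^2\lambda-c_1-\Delta_2)b^2\\
&+\tfrac12\xi^\top U^\top PU\xi.
\end{align*}
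Both numbers in parentheses are eigenvalues of $R_1$. By (i),
\eqref{eq:equiv} and $P_1\le P_2$, we get, for either choice of $\bar\mu_1$,
\begin{align}\label{eq:on}
\mathcal{L}V\le-\frac{\gamma}{2}\|\xi\|^2
\le-\frac{\gamma}{\lambda_{\max}(P_1)}V\le-\bar\mu_1V.
\end{align}

\emph{Failure periods ($\chi=0$).}
Let $q\in\mathbb{R}^N$ be a unit eigenvector of $L^s$ for its least
eigenvalue $-\nu$. From $\mathbf{1}_N^\top L\mathbf{1}_N=0$ and
$q^\top\tilde Lq\ge\lambda$ we obtain
\begin{align}\label{eq:test}
\nu\ge0,\qquad \lambda+\nu\le q^\top Kq\le m\,q^\top Kq.
\end{align}
Insert \eqref{eq:force}, $\tilde x^\top\tilde v\le ab$ and
$-y^\top Ly\le\nu(c_1a+c_2b)^2$ into \eqref{eq:drift}:
\begin{align*}
\mathcal{L}V\le{}&(c_1\rho_1+c_1^2\nu)a^2+(c_1+c_2\rho_2+c_2^2\nu)b^2\\
&+2\big(c_1c_2(\lambda+\nu)+\Delta_3\big)ab.
\end{align*}
By \eqref{eq:test}, replacing $\lambda+\nu$ by $m\,q^\top Kq$ can only
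increase the right side. The result is exactly $z^\top R_2z$ for the test
vector $z=(aq^\top,bq^\top)^\top$, and $\|z\|=\|\xi\|$. The case
$(a,b)=(0,1)$ shows that $\lambda_{\max}(R_2)\ge c_1>0$, so \eqref{eq:equiv}
yields
\begin{align}\label{eq:off}
\mathcal{L}V\le z^\top R_2z\le\lambda_{\max}(R_2)\|\xi\|^2\le\bar\mu_2V.
\end{align}

\emph{Integration.}
Let $T(t)=\int_0^t\chi(s)\,\der s$ be the active time up to $t$. By
Assumption~\ref{as:fail}, any initial segment of a cycle has length
$r\le\delta$ and contains active time at least
$\min\{r,\theta\}\ge r\theta/\delta$. As $[0,t]$ is made up of such segments,
$T(t)\ge t\theta/\delta$. Since $\bar\mu_1,\bar\mu_2\ge0$, it follows that
\begin{align*}
\Lambda(t):=\bar\mu_1T(t)-\bar\mu_2\big(t-T(t)\big)\ge\eta t.
\end{align*}
Inequalities \eqref{eq:on} and \eqref{eq:off} say that $e^{\Lambda}V$ has
nonpositive drift. Hence
\begin{align*}
0\le e^{\eta t}V(t)\le e^{\Lambda(t)}V(t)
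\le V(0)-\int_0^te^{\Lambda}\chi\,y^\top g\,\der W.
\end{align*}
The right side is a nonnegative local martingale, so by Fatou's lemma its
expectation is at most $\mathbb{E}V(0)$. Thus
$\mathbb{E}V(t)\le e^{-\eta t}\mathbb{E}V(0)$, and \eqref{eq:equiv} gives
\eqref{eq:decay}.
\end{proof}

\end{document}
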